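\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Semi-continuity of the relative entropy via operator monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the semi-continuity relation of Berta, Lami, and Tomamichel: if states on a separable Hilbert space satisfy $\rho\leq M\omega$ and $\frac12\|\rho-\sigma\|_1\leq\e<1-\frac1M$, then $D(\rho\|\omega)-D(\sigma\|\omega)\leq\e\log(M-1)+h_2(\e)$. The proof replaces $\omega$ by a convex combination of $\rho$ and $M\omega$, after which it takes two lines. It uses Klein's inequality and the operator monotonicity of the logarithm, and it needs neither Frenkel's integral formula, nor data processing, nor a reduction to finite dimension. It pares down the comparison-state method that Berta, Costa Rico, Kossmann, Lami, and Zeiss introduced for the finite-dimensional conditional entropy. For $0<\e<1-\frac1M$ it also yields (1)~a remainder term and (2)~all cases of equality.
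\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Berta, Lami, and Tomamichel~\cite[Theorem~1]{BLT} determined how far the quantum relative entropy can drop when its first argument is perturbed. For states on a separable Hilbert space with $\rho\leq M\omega$ and \deff{trace distance} $\frac12\|\rho-\sigma\|_1\leq\e<1-\frac1M$, their tight bound reads
\begin{equation}
D(\rho\|\omega)-D(\sigma\|\omega)\leq\e\log(M-1)+h_2(\e)\,.
\label{eq:informal}
\end{equation}
Here $h_2(p)\coloneqq-p\log p-(1-p)\log(1-p)$ is the \deff{binary entropy}. We use natural logarithms, as a change of base only rescales both sides. The \deff{relative entropy}~\cite{Umegaki,Lindblad} of a state with spectral decomposition $\xi=\sum_ip_i\ket{i}\!\bra{i}$, $p_i>0$, with respect to a non-zero trace class operator $A\geq0$ is
\begin{equation}
D(\xi\|A)=\Tr\xi\,(\log\xi-\log A)\coloneqq\sum_ip_i\big(\log p_i-\braket{i|\log A|i}\big)\,.
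\label{eq:def}
\end{equation}
As usual, $\braket{v|\log A|v}\in[-\infty,\infty)$ stands for the decreasing limit of $\braket{v|\log(A+\delta\id)|v}$ as $\delta\to0^+$.

For maximally mixed $\omega$, the bound~\eqref{eq:informal} strengthens the Fannes--Audenaert inequality~\cite{Fannes,Audenaert}. For bipartite states with equal marginals on the conditioning system, it gives the continuity bound for the conditional entropy that Wilde~\cite{Wilde} conjectured after the classical result of Alhejji and Smith~\cite{AS}. Audenaert et al.~\cite{ABDJCG} reached the latter consequence independently. They also proved a variant of~\eqref{eq:informal} under a different hypothesis, in which $M\omega$ dominates the normalised positive and negative parts of $\rho-\sigma$ instead of $\rho$.

The original proof of~\eqref{eq:informal} rests on Frenkel's formula~\cite{Frenkel,HT}, which writes the relative entropy as an integral of hockey-stick divergences. It cuts the resulting integrals into five pieces and estimates each separately. For matrices, Frenkel's formula now has elementary proofs~\cite{YG,noComplex}; that of Yoeli and Gour takes half a page. A complete argument along this route still has three stages: the formula, its extension to infinite dimension~\cite{Jencova}, and the five estimates.

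The work closest to ours is the proof of Wilde's full conjecture by Berta, Costa Rico, Kossmann, Lami, and Zeiss~\cite{BCKLZ}. In our notation, they take finite-dimensional systems and $\omega=\frac{\id_A}{|A|}\otimes\rho_B$, and expand a difference of conditional entropies around the \deff{comparison state}
\begin{equation}
\tau\coloneqq(1-\e)\rho+\e\nu\,,\qquad\nu\coloneqq\frac{M\omega-\rho}{M-1}\,.
\label{eq:tau}
\end{equation}
They show that $\frac{M\e}{M-1}\,\omega\leq\tau\leq M(1-\e)\,\omega$, and conclude by operator monotonicity and data processing~\cite[Theorem~1.1 and Proposition~2.1]{BCKLZ}. Cheng and Liu~\cite{CL} carried the method over to R\'enyi conditional entropies, using unnormalised comparison points.

The idea of changing the reference state and controlling the change by operator monotonicity thus belongs to~\cite{BCKLZ}. We show that a pared-down form of it proves the theorem of~\cite{BLT} in full, that is, for every $\omega$ and on every separable Hilbert space. The only object to be constructed is
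\begin{equation}
V=(1-t)\rho+tM\omega\,,\qquad0<t\leq1\,.
\end{equation}
For the optimal $t$ this is a multiple of $\tau$, so in finite dimension our argument is a simplification of theirs rather than a different method. The simplification comes from leaving $t$ free and $V$ unnormalised. The complement $\nu$ and the $\e$-dependent operator bounds then disappear, since every operator inequality we need can be read off from $0\leq\rho\leq M\omega$. One of the three terms to be estimated is simply non-positive, and the threshold $1-\frac1M$ enters only in a final scalar substitution. Moreover, a single observation covers both singular states and infinite dimension, so no approximation theorem for the relative entropy is required.

Section~\ref{sec:proof} contains the proof, including proofs of the standard facts that it uses. In Section~\ref{sec:applications} we extract a remainder term and the cases of equality for $0<\e<1-\frac1M$.

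\section{A short proof of the semi-continuity relation}
\label{sec:proof}

The complete statement is the following.

\begin{thm}[Berta, Lami, and Tomamichel~\cite{BLT}]
\label{thm:main}
Let $\e\in[0,1]$ and $M\geq1$. If states $\rho,\sigma,\omega$ on a separable Hilbert space satisfy\footnote{In~\cite{BLT} the second condition is written as $\inf\{m:\rho\leq m\omega\}\leq M$. This is equivalent, because the positive cone is closed.}
\begin{equation}
\frac12\|\rho-\sigma\|_1\leq\e\,,\qquad\rho\leq M\omega\,,
\label{eq:hyp}
\end{equation}
then
\begin{equation}
D(\rho\|\omega)-D(\sigma\|\omega)\leq
\begin{cases}
\e\log(M-1)+h_2(\e)&\text{if }\e<1-\frac1M\,,\\[1ex]
\log M&\text{if }\e\geq1-\frac1M\,.
\end{cases}
\label{eq:main}
\end{equation}
For all such $\e$ and $M$, equality is attained by some triple satisfying~\eqref{eq:hyp}.
\end{thm}

\begin{rem}
For $M>1$ and $0<\e<1$, put $x=\log(M-1)$. The second branch of~\eqref{eq:main} is then $\log(1+e^x)$, and the first is its tangent line of slope $\e$. The proof explains this shape. Moving the reference towards $\rho$ lowers $x$ at a cost of at most $\e$ per unit, and at the point of tangency one applies the trivial second branch.
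\end{rem}

We use three textbook facts.
\begin{itemize}
\item[(a)] \emph{Operator monotonicity.} If $A\leq B$ are bounded, positive, and invertible, then $\log A\leq\log B$. Indeed, inversion reverses the order, and $\log B-\log A=\int_0^\infty\big((A+s\id)^{-1}-(B+s\id)^{-1}\big)\,\mathrm{d}s$. By~\eqref{eq:def}, it follows that $D(\xi\|\cdot)$ is non-increasing.

\item[(b)] \emph{Klein's inequality.} It holds that $D(\xi\|A)\geq-\log\Tr A$. Indeed, by concavity of the scalar logarithm, the $i$-th term of~\eqref{eq:def} is at least $p_i\log\big(p_i/\braket{i|A|i}\big)\geq p_i-\braket{i|A|i}$. So the series is well defined in $(-\infty,+\infty]$, and it is non-negative if $\Tr A=1$. The general case follows from $D(\xi\|aA)=D(\xi\|A)-\log a$ for $a>0$.

\item[(c)] \emph{Trace distance.} If $\rho,\sigma$ are states and $0\leq G\leq\lambda\id$, then $\Tr(\sigma-\rho)G\leq\lambda\Tr(\sigma-\rho)_+=\frac\lambda2\|\rho-\sigma\|_1$. Here $X_+$ denotes the positive part of $X$.
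\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\in(0,1]$, and set $W\coloneqq M\omega$ and $V\coloneqq(1-t)\rho+tW$. Since $0\leq\rho\leq W$, we have
\begin{equation}
\rho\leq V\,,\qquad tW\leq V\leq W\,.
\label{eq:order}
\end{equation}
By~(a), the operator $G\coloneqq\log W-\log V$ obeys $0\leq G\leq\log(1/t)\,\id$. Therefore
\begin{equation}
\begin{aligned}
D(\rho\|\omega)-D(\sigma\|\omega)\ &\overset{\text{(i)}}{=}\ D(\rho\|V)-D(\sigma\|V)+\Tr(\sigma-\rho)G\\
&\overset{\text{(ii)}}{\leq}\ 0+\log\big(1+t(M-1)\big)+\e\log\frac1t\,.
\end{aligned}
\label{eq:key}
\end{equation}
Step~(i) substitutes $\log\omega=\log V+G-\log M$ into~\eqref{eq:def}. Step~(ii) bounds the three terms by~(a), (b), and~(c), in this order; for the first, $\rho\leq V$ gives $D(\rho\|V)\leq D(\rho\|\rho)=0$.

If $\omega$ is singular or the dimension is infinite, the two logarithms are not bounded operators, and $G$ is to be understood as follows. For $\delta>0$ we still have $t(W+\delta\id)\leq V+\delta\id\leq W+\delta\id$, so $\log(W+\delta\id)-\log(V+\delta\id)$ lies between $0$ and $\log(1/t)\,\id$. By a diagonal argument, this bounded family converges weakly along some sequence $\delta\to0^+$; let $G$ be the limit. It obeys the same bounds, and $\braket{v|\log W|v}=\braket{v|\log V|v}+\braket{v|G|v}$ for every vector $v$, with $-\infty$ allowed on both sides. Thus~\eqref{eq:def} gives $D(\xi\|\omega)=D(\xi\|V)-\Tr\xi G+\log M$ for every state $\xi$. As $D(\rho\|V)$ is finite, we may subtract the case $\xi=\sigma$ from the case $\xi=\rho$, which is~(i).

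It remains to choose $t$ in~\eqref{eq:key}. The choice $t=1$ gives the bound $\log M$. If $0<\e<1-\frac1M$, then
\begin{equation}
t=\frac{\e}{(1-\e)(M-1)}
\label{eq:t}
\end{equation}
lies in $(0,1)$ and gives the bound
\begin{equation}
\log\frac1{1-\e}+\e\log\frac{(1-\e)(M-1)}{\e}=\e\log(M-1)+h_2(\e)\,.
\end{equation}
If $\e=0$, then $\rho=\sigma$ and both sides of~\eqref{eq:main} vanish. This proves the inequality.

For tightness we use the qubit example of~\cite{BLT}. With $s\coloneqq\min\{\e,1-\frac1M\}$, the states
\begin{equation}
\rho=\diag(1,0)\,,\qquad\sigma=\diag(1-s,s)\,,\qquad\omega=\diag\big(\tfrac1M,1-\tfrac1M\big)
\label{eq:example}
\end{equation}
satisfy~\eqref{eq:hyp}, and $D(\rho\|\omega)=\log M$. If $\e\geq1-\frac1M$, then $\sigma=\omega$. Otherwise, $D(\sigma\|\omega)=\log M-\e\log(M-1)-h_2(\e)$. In both cases~\eqref{eq:main} is an equality.
\end{proof}

\section{Applications}
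\label{sec:applications}

\subsection{Remainder term and cases of equality}

Keeping the quantity discarded by Klein's inequality in~\eqref{eq:key} shows that, below the threshold, every extremal triple is a block version of~\eqref{eq:example}.

\begin{cor}
\label{cor:equality}
Assume~\eqref{eq:hyp} with $0<\e<1-\frac1M$, and let $\tau,\nu$ be the states in~\eqref{eq:tau}. Then
\begin{equation}
D(\rho\|\omega)-D(\sigma\|\omega)\leq\e\log(M-1)+h_2(\e)-D(\sigma\|\tau)\,.
\label{eq:remainder}
\end{equation}
Equality holds in~\eqref{eq:main} if and only if $\sigma=\tau$ and the supports of $\rho$ and $\nu$ are orthogonal.
\end{cor}

\begin{rem}
The term $D(\sigma\|\tau)$ already appears in the expansion of~\cite{BCKLZ}. There it is bounded from below by $D(\sigma_B\|\rho_B)$ through data processing, which is how the assumption of equal marginals is removed.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:equality}]
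For $t$ as in~\eqref{eq:t} we have $V=\tau/(1-\e)$, and so $D(\sigma\|V)=D(\sigma\|\tau)-\log\Tr V$. Using this identity in place of~(b) in~\eqref{eq:key} gives~\eqref{eq:remainder}.

Suppose that~\eqref{eq:main} is an equality. Then $D(\sigma\|\tau)=0$, and since the relative entropy of two states vanishes only if they coincide~\cite{OP}, we get $\sigma=\tau$. Hence $\|\rho-\sigma\|_1=\e\|\rho-\nu\|_1$. As $\log(1/t)>0$, the estimate of the third term in~\eqref{eq:key} is strict unless $\frac12\|\rho-\sigma\|_1=\e$. Therefore $\frac12\|\rho-\nu\|_1=1$, which means that the supports are orthogonal.

Conversely, let the supports be orthogonal and $\sigma=\tau$. Then $\sigma=(1-\e)\rho\oplus\e\nu$ and $\omega=\frac1M\rho\oplus\big(1-\frac1M\big)\nu$, so both relative entropies take the same values as in~\eqref{eq:example}.
\end{proof}

\subsection{Equality in the improved Fannes--Audenaert inequality}

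For the \deff{von Neumann entropy} $S(\rho)\coloneqq-\Tr\rho\log\rho$, we recover the inequality of~\cite[Corollary~3]{BLT} together with its extremal states.

\begin{cor}
Let $\rho,\sigma$ be states in finite dimension $d$, and let $\lambda$ be the largest eigenvalue of $\rho$. If $\frac12\|\rho-\sigma\|_1\leq\e$ with $0<\e<1-\frac1{d\lambda}$, then
\begin{equation}
S(\sigma)-S(\rho)\leq\e\log(d\lambda-1)+h_2(\e)\,.
\end{equation}
Equality holds if and only if $\rho=\frac Pk$ and $\sigma=(1-\e)\frac Pk+\e\,\frac{\id-P}{d-k}$ for a projector $P$ of rank $k<d$.
\end{cor}

\begin{proof}
Apply Corollary~\ref{cor:equality} with $\omega=\id/d$ and $M=d\lambda$. The state $\nu$ is proportional to $\lambda\id-\rho$, so it is orthogonal to $\rho$ exactly when every non-zero eigenvalue of $\rho$ equals $\lambda$. In that case $\rho=P/k$ and $\nu=(\id-P)/(d-k)$.
\end{proof}

\section{Conclusion}

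On any separable Hilbert space, Theorem~\ref{thm:main} follows from the order relations~\eqref{eq:order} and the two lines of~\eqref{eq:key}. The consequences that~\cite{BLT} draws from it, for the entanglement cost, approximately degradable channels, filtered relative entropies, and transformation rates, can therefore be obtained without Frenkel's formula.

The argument does rely on a special feature of Umegaki's relative entropy: changing the second argument adds a function that is affine in the first. The hockey-stick estimates of~\cite{BLT} make no use of this feature. We leave open whether an equally short argument exists for the other $f$-divergences of~\cite{HT}.

\end{document}
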